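# On Learning Functions via Occam's Razor, without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

*learning theory, noise, Occam approximation, hold-out testing*

Natarajan showed that an Occam approximation, an algorithm that fits samples by functions of low complexity, yields a learning algorithm for real functions even under arbitrarily large additive noise. We give one short, self-contained proof for all three of his settings: no noise, noise of known $L_2$ measure, and noise of known $L_\infty$ measure. Since the learner tests each candidate on fresh examples, the candidate's training error need only be compared with its test error. This comparison is a statement about coin tosses, and no uniform convergence theorem is required.

## 1. Introduction

The proof can be summarized in a few lines. An unknown function $f$ is observed at random points through additive noise. The learner fits a simple function $g$ to $m$ examples, allowing an error slightly above the strength of the noise, and tests $g$ on $m$ further examples. It outputs $g$ if the test succeeds, and otherwise doubles $m$. A bad $g$ rarely passes, because it was fixed before the test examples were drawn. To see that some $g$ passes, pair each training example with a test example, and imagine that a coin decided which was which. On these $2m$ points, $g$ is described by $o(m)$ bits, too few to correlate with $m$ coins. Hence $g$ does about as well on the test as it did in training.

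Natarajan (1994) treats the three settings in his Theorems 2, 3 and 4, whose numbers we keep. He gives three algorithms and three analyses. Two of these rest on the uniform convergence theorem of Pollard (1984), and the third on the corresponding theorem for classes of sets. The shortest alternative that we know applies uniform convergence to a class of loss functions, as in Haussler (1992) and Anthony and Bartlett (1999); see Aiyer et al. (2026) for a current form of that step. Written out in full, all these arguments pass from the training sample to an imaginary second sample, from there to the true mean, and from the true mean to the test sample.

We let the test sample be the second sample. The symmetrization lemma that links a second sample to true means then drops out. We also dispense with guesses at the complexity of $f$, and with any estimate of the correlation between $g$ and the training noise. What remains is three applications of Hoeffding's inequality, and a choice of loss function for each setting. The conclusions are also somewhat stronger. The learner need not know the characteristic of the Occam approximation, the confidence enters through $\log(1/\delta)$ in place of $1/\delta$, and the $L_\infty$ theorem no longer needs a *strongly* Occam approximation.

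The ingredients are classical, and only their arrangement is offered as new. The random exchange in Lemma 1 is due to Vapnik and Chervonenkis (1971); with covering numbers, it is one step in the proofs of Pollard and Haussler. Direct comparisons of training and test error appear in Blum and Langford (2003) and Derbeko et al. (2004). The view that a hypothesis reveals little about the coins is that of Steinke and Zakynthinou (2020). Enlarging the sample until a hypothesis passes a test goes back to Linial et al. (1991) and Haussler et al. (1991). The tolerances we give to the Occam approximation are Natarajan's. For the related information-theoretic work on denoising by compression, see Song et al. (2025).

Two points in the 1994 statements need correction, whatever the proof. A polynomial bound requires a power saving in the definition of an Occam approximation, and the complexity in Theorem 4 is printed with the wrong metric. Section 5.3 gives counterexamples to both literal readings.

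## 2. Preliminaries

The *target class* $F$ consists of functions from $[0,1]$ to $[-1,1]$. An *example* for $f\in F$ is a pair $z=(x,y)$ with $y=f(x)+\nu$. Here $x$ has an unknown distribution $P$, and the noise $\nu$ is independent of $x$ and satisfies $|\nu|\le b$ for a known $b\ge0$. Examples are drawn independently. The *hypothesis class* $G$ consists of functions on $[0,1]$ bounded in absolute value by $b+1$, and carries a *complexity measure* $l:G\to\mathbf N$. Thus $|g(x)-y|\le 2b+2$ for $g\in G$. Measurability is assumed throughout.

For a collection $S$ of $m$ pairs $(x_i,y_i)$ and $1\le p<\infty$, put

$$L_p(f,g,P)=\Big(\int|f-g|^p\,dP\Big)^{1/p},\qquad L_p(g,S)=\Big(\frac1m\sum_i|g(x_i)-y_i|^p\Big)^{1/p}.$$

For $p=\infty$, take the $P$-essential supremum and the maximum respectively. For $L=L_p$ or its power $L_p^p$, let $l_{\min}(f,\epsilon,P,L)$ be the least complexity of a $g\in G$ with $L(f,g,P)\le\epsilon$. It is assumed finite where it occurs in a theorem.

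A *learning algorithm* for $F$ with respect to $L$ is given $\epsilon,\delta\in(0,1]$ and may draw examples. For every $f\in F$ and every $P$, its output $g\in G$ must satisfy $L(f,g,P)\le\epsilon$ with probability at least $1-\delta$. Its *expected sample complexity* is the mean number of examples drawn.

The *covering number* $N(H,\zeta,m,L_p)$ of a class $H$ is the least $N$ with the following property. For any $x_1,\dots,x_m$, repetitions allowed, there are $N$ vectors in $\mathbf R^m$ such that each $(g(x_1),\dots,g(x_m))$ with $g\in H$ is within $\zeta$ of one of them in the normalized $p$-norm. These norms increase with $p$, so

$$N(H,\zeta,m,L_1)\le N(H,\zeta,m,L_p).\tag{1}$$

We need only one tail bound.

**Theorem 1:** Hoeffding (1963). Let $X_1,\dots,X_m$ be independent with values in $[-1,1]$, and let $\eta>0$. Their average exceeds its expectation by more than $\eta$ with probability at most $e^{-m\eta^2/2}$. The same bound holds for the lower tail.

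**Proof:** The function $\lambda\mapsto\ln\mathbf E\{e^{\lambda(X_i-\mathbf EX_i)}\}$ and its derivative vanish at $0$. Its second derivative is the variance of a distribution on $[-1,1]$, so the function is at most $\lambda^2/2$. Apply Markov's inequality to $e^{\eta\sum(X_i-\mathbf EX_i)}$. For the lower tail, replace $X_i$ by $-X_i$. □

## 3. Occam Approximations

An *approximation algorithm* $Q$ for $G$ and a metric $L=L_p$ receives a collection $S$ and a tolerance $\tau>0$, and returns $g=Q(S,\tau)\in G$. This function satisfies $L(g,S)\le\tau$ whenever some member of $G$ does, and is otherwise arbitrary.

Let $\hat G(m,t,\tau)$ be the class of possible outputs $Q(S,\tau)$, taken over those $S$ of size $m$ for which some $h\in G$ has $l(h)\le t$ and $L(h,S)\le\tau$. Following Natarajan, call $Q$ an *Occam approximation* with *characteristic* $(q,r)$ if $q$ is a polynomial, $r(m)=o(m)$, and for all $m,t,\tau,\zeta$,

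$$\ln N\big(\hat G(m,t,\tau),\zeta,m,L\big)\le q(t,1/\zeta)\,r(m).$$

Let $M(k)$ be the least positive integer such that $k\,r(m)\le m$ for all $m\ge M(k)$. Our bounds are stated in terms of $M$ and are finite for every $r=o(m)$. If $r(m)=O(m^\alpha)$ with $\alpha<1$, as in Blumer et al. (1989), then $M(k)=O(k^{1/(1-\alpha)})$. The word "polynomial" in Theorems 2–4 refers to this case.

A *loss* is a function $\phi:\mathbf R\to[0,1]$ with $|\phi(u)-\phi(v)|\le|u-v|$. For an example $z=(x,y)$, write $\phi(g,z)=\phi(g(x)-y)$. Let $\phi(g,S)$ be the average of this quantity over $S$, and $R(g)$ its expectation on a fresh example.

**Lemma 1:** Let $S$ and $T$ be independent collections of $m$ examples, and let $g$ be chosen from $S$ by any rule. For a fixed class $H$ and $\eta>0$, with $N=N(H,\eta,m,L_1)$,

$$\mathbf{Pr}\big\{g\in H\text{ and }\phi(g,T)>\phi(g,S)+3\eta\big\}\le N^2e^{-m\eta^2/2}.$$

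**Proof:** Generate $S$ and $T$ by drawing $2m$ examples $z_1,z_1',\dots,z_m,z_m'$ and independent fair signs $\sigma_1,\dots,\sigma_m$. If $\sigma_i=1$, put $z_i$ in $T$ and $z_i'$ in $S$; otherwise do the reverse. Condition on the $2m$ examples.

Take a cover of $H$ at the points of $z_1,\dots,z_m$, subtract the observed values $y_i$, and apply $\phi$. Since $\phi$ does not increase distances, we get $N$ vectors $u\in[0,1]^m$ such that every $g\in H$ satisfies $\frac1m\sum|\phi(g,z_i)-u_i|\le\eta$ for one of them. In the same way we get $N$ vectors $u'$ for the $z_i'$. Neither list depends on the signs. If $g\in H$, then for some pair $u,u'$,

$$\phi(g,T)-\phi(g,S)=\frac1m\sum_i\sigma_i\big(\phi(g,z_i)-\phi(g,z_i')\big)\le2\eta+\frac1m\sum_i\sigma_i(u_i-u_i').$$

For each of the $N^2$ pairs, Theorem 1 shows that the last average exceeds $\eta$ with probability at most $e^{-m\eta^2/2}$. □

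One algorithm serves for all three theorems.

> **Algorithm A**
>
> **input** tolerance $\tau$, loss $\phi$, margin $\eta$, confidence $\delta$.
>
> 1. Set $m=m_0=\lceil4\eta^{-2}\ln(8/\delta)\rceil$.
> 2. Draw fresh collections $S$ and $T$ of $m$ examples each, and let $g=Q(S,\tau)$.
> 3. **If** $\phi(g,T)\le\phi(\tau)+3\eta$ **then** output $g$ and halt; **else** double $m$ and return to step 2.

**Lemma 2:** Let $Q$ be an Occam approximation for $G$ and $L$, with characteristic $(q,r)$. Let $h\in G$ and $t=l(h)$. Suppose that for every $m$, a collection $S$ of $m$ examples has these properties:

(i) For $g\in G$, $L(g,S)\le\tau$ implies $\phi(g,S)\le\phi(\tau)$.

(ii) $\mathbf{Pr}\{L(h,S)>\tau\}\le e^{-m\eta^2/2}$.

Then, with probability at least $1-\delta$, Algorithm A outputs a function $g$ with $R(g)\le\phi(\tau)+4\eta$. Its expected sample complexity is at most

$$12n,\qquad\text{where}\quad n=\max\Big\{m_0,\;M\big(8\eta^{-2}q(t,1/\eta)\big)\Big\}.\tag{2}$$

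**Proof:** In each round $T$ is independent of $g$. By Theorem 1, a candidate with $R(g)>\phi(\tau)+4\eta$ passes the test with probability at most $e^{-m\eta^2/2}$. The values of $m$ are distinct multiples of $m_0$, so the probability of ever returning such a candidate is at most $\sum_{j\ge1}(\delta/8)^j<\delta$.

Now consider a round with $m\ge n$, and put $H=\hat G(m,t,\tau)$. By (ii), with probability at least $7/8$ we have $L(h,S)\le\tau$. In that event $g\in H$ and $L(g,S)\le\tau$, so that $\phi(g,S)\le\phi(\tau)$ by (i). The test can then fail only in the event of Lemma 1. By (1) and the choice of $n$, we have $\ln N\le m\eta^2/8$, so that event has probability at most $e^{-m\eta^2/4}\le1/8$. Hence the round fails with probability at most $1/4$, whatever happened before it.

Let $m_1<2n$ be the first value of $m$ that is at least $n$. The earlier rounds use fewer than $2m_1$ examples in all. The remaining rounds use at most $\sum_{j\ge0}4^{-j}2^{j+1}m_1=4m_1$ in expectation. This gives (2), and shows that the algorithm halts with probability one. □

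## 4. Noise-Free Learning

**Theorem 2:** Let $b=0$, fix $1\le p<\infty$, and let $Q$ be an Occam approximation for $G$ and $L_p$. Then $F$ has a learning algorithm with respect to $L_p^p$. Its expected sample complexity is bounded by (2), with $t=l_{\min}(f,\epsilon/8,P,L_p^p)$ and $\eta$ as in (4), and is thus polynomial in $1/\epsilon$, $\log(1/\delta)$ and $t$.

**Proof:** Let $c=\mathbf E\{|\nu|^p\}$. Here $b=c=0$, but we keep both letters so that the proof can be reused. All we need is that for each fixed $g\in G$,

$$\mathbf E\{|g(x)-y|^p\}=L_p^p(f,g,P)+c.\tag{3}$$

Put $B=\max\{p,2b+2\}$ and run Algorithm A with

$$\tau=(c+\epsilon/4)^{1/p},\qquad\phi(u)=\min\{1,|u/B|^p\},\qquad\eta=\frac{\epsilon}{8B^p}.\tag{4}$$

The slope of $\phi$ is at most $p/B\le1$, so $\phi$ is a loss. Since $\tau$ and all $|g(x)-y|$ are at most $B$, the truncation does not affect them. Therefore $L_p(g,S)\le\tau$ is equivalent to $\phi(g,S)\le\phi(\tau)$, which gives (i). Also, by (3),

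$$R(g)-\phi(\tau)=\big(L_p^p(f,g,P)-\epsilon/4\big)/B^p.\tag{5}$$

Choose $h\in G$ with $l(h)=t$ and $L_p^p(f,h,P)\le\epsilon/8$. Then $R(h)\le\phi(\tau)-\eta$ by (5), and Theorem 1 gives (ii). So Lemma 2 applies. By (5), its conclusion $R(g)\le\phi(\tau)+4\eta$ means that $L_p^p(f,g,P)\le3\epsilon/4$. □

## 5. Learning in the Presence of Noise

From now on, $b$ may be arbitrarily large.

### 5.1 Noise of known $L_2$ measure

Assume that $\nu$ has mean zero and known variance $c$.

**Theorem 3:** Let $Q$ be an Occam approximation for $G$ and $L_2$. Then $F$ has a learning algorithm with respect to $L_2^2$. Its expected sample complexity is bounded by (2), with $t=l_{\min}(f,\epsilon/8,P,L_2^2)$ and $\eta=\epsilon/(32(b+1)^2)$, and is thus polynomial in $1/\epsilon$, $\log(1/\delta)$, $t$ and $b$.

**Proof:** For fixed $g$, we have $\mathbf E\{\nu\,(g(x)-f(x))\}=0$. Expanding $(g(x)-f(x)-\nu)^2$ gives (3) with $p=2$, and the proof of Theorem 2 applies as written. □

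### 5.2 Noise of known $L_\infty$ measure

Now the mean of $\nu$ is unrestricted. Assume instead that we know a number $\gamma=\gamma(\epsilon/4)>0$ with

$$\mathbf{Pr}\{\nu\ge b-\epsilon/4\}\ge\gamma,\qquad\mathbf{Pr}\{\nu\le-b+\epsilon/4\}\ge\gamma.$$

A known asymmetric range for $\nu$ reduces to this case on subtracting its midpoint from every $y$.

**Theorem 4:** Let $Q$ be an Occam approximation for $G$ and $L_\infty$. Then $F$ has a learning algorithm with respect to $L_1$. Its expected sample complexity is bounded by (2), with $t=l_{\min}(f,\epsilon/4,P,L_\infty)$ and $\eta=\gamma\epsilon/(16(b+1))$, and is thus polynomial in $1/\epsilon$, $\log(1/\delta)$, $t$, $b$ and $1/\gamma$.

**Proof:** Put $B=2b+2$ and run Algorithm A with

$$\tau=b+\epsilon/4,\qquad\phi(u)=\min\big\{1,\ \max\{0,|u|-\tau\}/B\big\}.$$

This is a scaled form of the insensitive loss of Vapnik (1995), and again the truncation does not affect any $g(x)-y$. Since $\phi$ vanishes on $[-\tau,\tau]$, (i) holds. Choose $h\in G$ with $l(h)=t$ and $L_\infty(f,h,P)\le\epsilon/4$. Then $L_\infty(h,S)\le\tau$ almost surely, so (ii) holds.

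Fix $g$ and $x$. With probability at least $\gamma$, the noise is within $\epsilon/4$ of the endpoint of $[-b,b]$ that carries $y$ away from $g(x)$. In that event $|g(x)-y|-\tau\ge|g(x)-f(x)|-\epsilon/2$. As $\phi\ge0$, averaging gives

$$R(g)\ge\frac\gamma B\big(L_1(f,g,P)-\epsilon/2\big).$$

The conclusion of Lemma 2 is $R(g)\le4\eta=\gamma\epsilon/(2B)$, and so $L_1(f,g,P)\le\epsilon$. □

Natarajan states Theorem 4 under a stronger hypothesis. Let $\mathrm{band}(g,\zeta)=\{(x,y):|y-g(x)|\le\zeta\}$. A family of sets *shatters* $E$ if every subset of $E$ is the intersection of $E$ with a member of the family. An approximation algorithm for $L_\infty$ is *strongly Occam* if, for all $m,t,\tau,\zeta$, the bands $\mathrm{band}(g,\zeta)$ with $g\in\hat G(m,t,\tau)$ shatter no set of more than $q(t,1/\zeta)r(m)$ points, where $q$ is a polynomial and $r(m)\ln m=o(m)$.

His Claim 5 says that such an algorithm is Occam. We prove this too, so that his version of Theorem 4 follows without citation. The counting lemma is standard, and its proof is that of Pajor (1985).

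**Lemma 3:** Sauer (1972), Shelah (1972). A family of subsets of an $s$-point set that shatters no set of more than $d$ points has at most $(s+1)^d$ members.

**Proof:** At most $(s+1)^d$ sets have size at most $d$, so it suffices to show that a family shatters at least as many sets as it has members. A family of one member shatters the empty set. Split a larger family into two nonempty parts according to membership of a suitable point $w$. Neither part shatters a set containing $w$. A set $E$ shattered by either part is shattered by the family, and if both parts shatter $E$, the family also shatters $E\cup\{w\}$. Induction completes the proof. □

**Claim 1:** A strongly Occam approximation is an Occam approximation for $L_\infty$.

**Proof:** Choose $k=\lceil(b+1)/\zeta\rceil$ levels such that each number in $[-b-1,b+1]$ is within $\zeta$ of one of them. With $x_1,\dots,x_m$ they form a grid of at most $mk$ points. The set $\mathrm{band}(g,\zeta)$ contains a grid point over every $x_i$. Its intersection with the grid therefore determines a vector within $\zeta$ of $g$ at every $x_i$: take the lowest such point. By Lemma 3 and the inequality $mk+1\le(m+1)^k$,

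$$\ln N\big(\hat G(m,t,\tau),\zeta,m,L_\infty\big)\le\Big(1+\frac{b+1}\zeta\Big)\,q(t,1/\zeta)\cdot r(m)\ln(m+1).$$

This is a characteristic. It is polynomial in $b$, and has a power saving in $m$ if $r$ does. □

### 5.3 Relation to the original statements

The proofs are complete. We now justify the two corrections mentioned in the introduction.

First, the 1994 report asserts polynomial bounds assuming only $r(m)=o(m)$, or $r(m)\ln m=o(m)$ in Theorem 4. Its algorithms, like ours, need a sample size satisfying an inequality $m\ge k\,r(m)$, and this size need not be polynomial in $k$. No algorithm can avoid the difficulty.

**Example 1:** Let $G_t$ be the $\{0,1\}$-valued functions that are constant on each of the $2^t$ dyadic cells of length $2^{-t}$. Let $F=G=\bigcup_tG_t$, and let $l(g)$ be the least $t$ with $g\in G_t$. Let $Q$ fit the sample on the coarsest possible dyadic partition, using the value $0$ on cells that contain no sample point.

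A member of $\hat G=\hat G(m,t,\tau)$ lies in $G_t$, and is the indicator of a union of at most $m$ of the $2^{t+1}-1$ dyadic intervals of length at least $2^{-t}$. Hence

$$\log_2|\hat G|\le(t+1)\min\{m,2^t\}\le(t+3)^3\,\frac m{(\log_28m)^2},$$

where for $m>2^t$ we use that the last fraction increases with $m$. So $Q$ is Occam in each metric, and strongly Occam for $L_\infty$.

Now take $b=0$, $P$ uniform, $\epsilon=\delta=1/8$, and $f$ uniformly random in $G_t$. Here $L_p^p=L_1$ for finite $p$, and a learning algorithm has expected error at most $\epsilon+\delta=1/4$. On each cell that it has not sampled, $f$ is a fair coin independent of its output. If it draws $n$ examples on average, its expected error is therefore at least $\frac12(1-n2^{-t})$. Thus $n\ge2^{t-1}$, although $l(f)\le t$.

Second, Theorem 4 of the report is printed with $l_{\min}(f,\epsilon/4,P_u,L_1)$, where $P_u$ is uniform. Its proof uses $L_\infty$, and needs an approximation within $\epsilon/4$ of $f$ at every sampled point. Our $t$ is at most the complexity of any approximation that is within $\epsilon/4$ everywhere. The printed quantity cannot suffice. Take $G$ to be the piecewise linear functions, $P$ uniform on a large finite set, and $f$ arbitrary on that set and zero elsewhere. The printed quantity is then at most the complexity of the zero function, while the number of examples needed grows with the set.

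We have also displayed the dependence on $1/\gamma$, which the report leaves in its algorithm. We have not tried to minimize the degrees of the polynomials. In particular, for Theorem 4 our training sample has a factor $1/\gamma^2$ where the report's has $1/\gamma$, and we evaluate $q$ at a finer scale.

## 6. Conclusion

Learning by Occam's Razor, with or without noise, follows from one comparison between a training sample and a test sample. The Occam property is used only to show that the test is eventually passed. The cancellation of noise and approximation error then has to be checked only for a fixed function on a fresh example, where it is a short calculation.
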